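# The last optimality region of the Bernoulli alignment model near the soft edge

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the discrete Hammersley process with a gap penalty $\beta$, in an i.i.d. Bernoulli($p$) environment on a rectangle of dimensions $(n/p-xn^a)\times n$, where $x>0$ and $1/2<a<1$. The penalty at which the last optimality region begins is quantised. With probability tending to one it equals $\frac12\lfloor a/(2-2a)\rfloor$, provided $a$ is not one of the jump points $2/3, 4/5, 6/7,\dots$. For fixed $\beta\ge0$ and $j=\lfloor2\beta\rfloor+1$, we find the gain from unforced gaps up to logarithmic factors when $a>2j/(2j+1)$. We also prove that the score has Tracy–Widom fluctuations when $a<(6j-1)/(6j+1)$.

## 1. Introduction

### 1.1. Directed paths with a gap penalty

Place i.i.d. Bernoulli($p$) weights $\omega$ on $\mathbb Z^2$, with $0<p<1$ and $q=1-p$. Consider paths from $(0,0)$ to $(m,n)$ with steps $e_1$, $e_2$ and $e_1+e_2$. A diagonal step is a *match* if it lands on a site of weight 1, and a *mismatch* otherwise. Horizontal and vertical steps are *gaps*. For $\beta\ge0$ the last passage time, or score, is
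$$G^{(\beta)}_{m,n}=\max_\pi\{\#\text{matches}-\beta\,\#\text{gaps}\}.$$
This is the *independent model* of Georgiou and Ortmann [10], a version of sequence alignment without the correlations created by the letters.

Take $m>n$ and put $d=m-n$. Every path has $d$ forced gaps, and each vertical step adds two more. Let $\widehat G_{m,n}$ be the largest number of matches on a path with no vertical step. Both ends of the parameter range are exactly solvable: $G^{(0)}$ is the discrete Hammersley process [14, 15], and $\widehat G$ is the Seppäläinen–Johansson model [12, 16]. We know of no exact solution for $0<\beta<\infty$.

### 1.2. Edge results

At the *soft edge* $m=n/p$ the fraction of matched rows reaches one. Throughout,
$$m=\lfloor n/p-xn^a\rfloor,\qquad x>0,\quad 1/2<a<1. \tag{1.1}$$
In this regime $n-G^{(0)}_{m,n}$ has order $n^{2a-1}$ [9]. A Tracy–Widom limit at $\beta=0$ was obtained in [10] for $a\le5/7$, using the thin rectangle theorem of [4]. Dauvergne, Nica and Virág [6] later treated the solvable models in all directions. Put $r_n=(\sqrt{qn}-\sqrt{pd})^2$, so that $r_n\sim (px)^2n^{2a-1}/4q$. Their Theorem 1.5 and Corollary 6.6, specialised to (1.1), give
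$$\frac{\widehat G_{m,n}-n+r_n}{r_n^{1/3}}\Longrightarrow F_{TW}, \tag{1.2}$$
where $F_{TW}$ is the Tracy–Widom GUE law.

### 1.3. Optimality regions

The function $\beta\mapsto G^{(\beta)}_{m,n}$ is convex and piecewise linear. Its breakpoints in $(0,\infty)$ are the *critical penalties*, and they separate the *optimality regions*. Worst case bounds on their number $R_{m,n}$ are given in [7, 11]. Under (1.1), $R_{m,n}=O(n^{2a-1}\wedge n^{2a/3})$ with probability tending to one [10, Theorem 2.3].

These works count the regions. We ask where the last one begins. The largest critical penalty, called $\beta_\infty$ in [10], is the smallest penalty at which unforced gaps become useless. Equivalently, if
$$\Gamma_n(\beta)=G^{(\beta)}_{m,n}-(\widehat G_{m,n}-\beta d)\ge0$$
is the gain from unforced gaps, then $\beta_\infty=\min\{\beta\ge0:\Gamma_n(\beta)=0\}$. This is $0$ when there is no critical penalty.

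The answer is a staircase in $a$ with infinitely many steps. The first, at $a=2/3$, is where the laws of large numbers of the two solvable models start to differ by more than a constant. The later ones cannot be read off from either model.

Here is the heuristic. The level lines of the passage time have density of order $\varepsilon=n^{a-1}$. A vertical step gains $j$ matches only where $j+1$ level lines seen from the origin meet $j+1$ level lines seen from $(m,n)$. About $n/\varepsilon$ sites lie on nearly optimal paths, so there should be about $n\varepsilon^{2j+1}$ opportunities.

### 1.4. Outline

Section 2 states the results. Section 3 collects estimates that do not depend on the penalty. Sections 4 and 5 bound the gain from above and below, and Section 6 deduces the theorems.

### 1.5. Notation

Set $\varepsilon=n^{a-1}$, $\mu=q/p$, $\sigma=\sqrt q/p$ and $\Lambda=\lceil\log^3n\rceil$. Constants may depend on $p,x,a$ and the penalty, and $n$ is large. We write $f\preceq g$ if $f\le\Lambda^Kg$ for a constant $K$. An event holds *with overwhelming probability* (w.o.p.) if its complement has probability $O(n^{-K})$ for every $K$, uniformly in the free parameters.

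## 2. Results

All statements concern the independent model under (1.1).

**Theorem 2.1.** *If $a\notin\{2j/(2j+1):j\ge1\}$, then*
$$\lim_{n\to\infty}\mathbb P\Big\{\beta_\infty=\frac12\Big\lfloor\frac a{2-2a}\Big\rfloor\Big\}=1 .$$

Thus $\beta_\infty$ is exactly $1/2$ for $a\in(2/3,4/5)$, exactly $1$ for $a\in(4/5,6/7)$, and so on. The next result gives the size of the gain. Define
$$\kappa_j=1-(2j+1)(1-a),$$
so that $n^{\kappa_j}=n\varepsilon^{2j+1}$, and $\kappa_j>0$ if and only if $a>2j/(2j+1)$.

**Theorem 2.2.** *Fix $\beta\ge0$ and let $j=\lfloor2\beta\rfloor+1$.*

1. *If $\kappa_j<0$, then $\mathbb P\{\Gamma_n(\beta)=0\}\to1$.*
2. *If $\kappa_j>0$, there is a constant $K$ such that*
$$\mathbb P\{n^{\kappa_j}\log^{-K}n\le\Gamma_n(\beta)\le n^{\kappa_j}\log^Kn\}\to1 .$$

**Corollary 2.3.** *In case (2), suppose also that $2\beta\notin\mathbb Z$. With probability tending to one, every optimal path has $n^{\kappa_j+o(1)}$ vertical steps.*

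Finally we obtain fluctuations at positive penalty.

**Theorem 2.4.** *Fix $\beta\ge0$ and let $j=\lfloor2\beta\rfloor+1$. If $a<(6j-1)/(6j+1)$, then*
$$\frac{G^{(\beta)}_{m,n}-n+\beta d+r_n}{r_n^{1/3}}\Longrightarrow F_{TW}.$$
*If $a>(6j-1)/(6j+1)$, the left-hand side tends to $+\infty$ in probability.*

**Remark 2.5.** For $a<5/7$ the limit follows by squeezing $G^{(\beta)}$ between the two solvable models. The new ranges are those for $\beta\ge1/2$. For example, the edit distance of the model, which is the least number of mismatches plus gaps, equals $n+d/2-G^{(1/2)}_{m,n}$. It therefore has Tracy–Widom fluctuations for $a<11/13$. The divergence statement says only that this centring fails for larger $a$.

**Remark 2.6.** At $a=2j/(2j+1)$ our proof gives only $(j-1)/2\le\beta_\infty\le j/2$ with probability tending to one. We make no claim about the correlated environment generated by two random words.

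## 3. Penalty independent results for passage times and optimal paths

### 3.1. Costs and particles

Give the site $(i,t)$ the new coordinates $(t,k)$ with $k=i-t$, and call $t$ time. *Row $t$* consists of the weights $\omega(t,\cdot)$ and the steps from time $t-1$ to time $t$. For $\lambda\ge1$ assign costs as follows:

- a horizontal step $(t,k)\to(t,k+1)$ costs $0$;
- a diagonal step $(t-1,k)\to(t,k)$ costs $1-\omega(t,k)$;
- a vertical step $(t-1,k)\to(t,k-1)$ costs $\lambda$.

Let $H_\lambda(u,w)$ be the least cost from $u$ to $w$. Let $H(u,w)$ be the least cost without vertical steps. Both are infinite if no admissible path exists. Without arguments, they refer to the endpoints $0$ and $w_n=(n,d)$. Each row contains exactly one match, mismatch or vertical step, so
$$G^{(\beta)}_{m,n}=n-\beta d-H_{1+2\beta},\qquad \Gamma_n(\beta)=H-H_{1+2\beta}. \tag{3.1}$$
A *restricted model* allows vertical steps only in a prescribed set of rows. Its optimal costs lie between $H_1$ and $H$.

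Write $F_t(k)=H(0,(t,k))$ and $X_r(t)=\min\{k:F_t(k)\le r\}$. We regard $X_0\ge X_1\ge\cdots$ as particles. Let $N_t(k)=\min\{k'\ge k:\omega(t,k')=1\}$. A *greedy path* iterates the maps $N_t$ and has zero cost. With $X_{-1}=\infty$ and $X_r(0)=0$,
$$X_r(t)=\min\{N_t(X_r(t-1)),\,X_{r-1}(t-1)\}.$$
Particle $r$ inspects only sites in $[X_r(t-1),X_{r-1}(t-1))$, and these intervals are disjoint. Hence the system has the law of
$$X_r(t)=\min\{X_r(t-1)+\zeta_{r,t},\,X_{r-1}(t-1)\}, \tag{3.2}$$
where the $\zeta_{r,t}$ are i.i.d. with $\mathbb P\{\zeta=i\}=pq^i$ for $i\ge0$. Their mean is $\mu$ and their variance is $\sigma^2$.

A *label path* is a sequence $\gamma$ with $\gamma(0)=0$ and increments in $\{0,1\}$. Its weight is the sum of $\zeta_{\gamma(t),t}$ over the rows in which $\gamma$ does not move. By (3.2), for $r\le t$, $X_r(t)$ is the least weight of a label path with $\gamma(t)=r$.

The particles $X^1_r$ defined from $H_1$ obey (3.2) with the second entry of the minimum lowered by one. Using the same $\zeta$, induction gives
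$$X^1_r(t)\ge X_r(t)-r\quad\text{in the stochastic order}. \tag{3.3}$$

### 3.2. Uniform estimates

If $w-u=(s,k)$, call $s$ the *duration* and $D=\mu s-k$ the *deficit* of the pair $u,w$, or of a path joining them. The pair $0,w_n$ has deficit $x\varepsilon n+O(1)$.

**Lemma 3.1.** *The following event $\Omega$ holds w.o.p. In the box $[0,n]\times[-n^2,n^2]$, any $\Lambda$ consecutive sites of a row contain a 1. Moreover, for all $u,w$ in the box with duration $s\ge1$, and all real $r\ge0$:*

1. *if $H_1(u,w)\le r$, then $D\le2\sigma\sqrt{rs}+\Lambda(r+\sqrt s)$;*
2. *if $H(u,w)\ge r>0$, then $D\ge2\sigma\sqrt{rs}-\Lambda(r+\sqrt s)$.*

*Proof.* The first assertion is a union bound. For the others we follow [4] and show that, for integers $r\ge 0$ and $1\le s\le n$, w.o.p.
$$|X_r(s)-\mu s+2\sigma\sqrt{rs}|\le\tfrac14\Lambda(r+\sqrt s). \tag{3.4}$$
For $r\ge s$ we have $X_r(s)=0$ and $X^1_r(s)=-s$, so only $r<s$ matters.

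Let $\widetilde X$ be the minimum of $\sum_{t\le s}\zeta_{i_t,t}$ over $0\le i_1\le\dots\le i_s\le r$. Then $X_r(s)\le\widetilde X\le X_r(s)+r\max\zeta$. For the first inequality use the label path $\gamma(t)=\min\{i_t,\gamma(t-1)+1\}$.

By strong approximation [13], each centred walk $\sum_t(\zeta_{i,t}-\mu)$ is w.o.p. within $\log^2n$ of $\sigma$ times a Brownian motion up to time $n$. So, up to $O((r+1)\log^2n)$, the quantity $\mu s-\widetilde X$ is $\sigma$ times a Brownian last passage time across $r+1$ lines. That passage time is distributed as $\sqrt s$ times the top eigenvalue of a GUE matrix of size $r+1$ [2]. This eigenvalue has median $2\sqrt r+O(1)$, and by Gaussian concentration it is $2\sqrt r+O(\log n)$ w.o.p. This proves (3.4).

Now (3.3), translation invariance and a union bound give (1) and (2). ∎

On $\Omega$, if $D>0$ and $\eta=\Lambda(\sqrt s/D+D/s)=o(1)$, then
$$H_1(u,w)\ \text{and}\ H(u,w)\ \text{both equal}\ \frac{D^2}{4\sigma^2s}(1+O(\eta)). \tag{3.5}$$
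To see this, take $r=D^2(1\pm K\eta)/4\sigma^2s$ in the lemma, with $K$ large. From now on put
$$W=\lceil\Lambda^4\varepsilon^{-2}\rceil,\qquad M=\Lambda^5 .$$

**Lemma 3.2.** *On $\Omega$, let $\pi$ be an optimal path from the origin in a restricted model. Suppose it has duration $T\in[W,n]$ and deficit $\delta T$, with $\delta\asymp\varepsilon$. A subpath of duration $s\ge W$ has cost $\frac{\delta^2s}{4\sigma^2}(1+O(\eta_s))$ and deficit $\delta s(1+O(\eta_s))$, where*
$$\eta_s=\Lambda^{1/2}(s\varepsilon^2)^{-1/4}+\Lambda\sqrt\varepsilon .$$
*A subpath of duration $1\le s\le W$ has cost at most $M$ and deficit at most $\Lambda^7\sqrt s$.*

*Proof.* Subpaths are optimal between their endpoints. Cut a subpath of duration $s$ and cost $c>0$ into three pieces, with durations $s_i$ and costs $c_i$. Deficits add. Apply Lemma 3.1(2) to the whole and Lemma 3.1(1), which is trivial at duration zero, to the pieces. This gives
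$$\sum_i\big(\sqrt{c_i/c}-\sqrt{s_i/s}\big)^2=2-2\sum_i\sqrt{\frac{c_is_i}{cs}}=O\big(\Lambda(\sqrt{c/s}+c^{-1/2})\big).$$
If $c\asymp s\varepsilon^2$, $s\ge W$ and $s_i\ge s/2$, it follows that
$$\frac{c_i}{s_i}=\frac cs\Big(1+O\big(\sqrt{\Lambda\varepsilon}+\Lambda^{1/2}(s\varepsilon^2)^{-1/4}\big)\Big).$$

A given subpath of duration $s\ge W$ begins a nested chain of $O(\log n)$ subpaths that ends with $\pi$, in which the durations double until they reach $T$. The cost of $\pi$ is given by (3.5). Descend along the chain. The relative errors sum to $O(\eta_s)=o(1)$, so cost per unit time stays of order $\varepsilon^2$ throughout, and the cost estimate follows. Lemma 3.1 then gives the deficit.

For the last assertion, extend the subpath to duration $W$ to bound its cost, and apply Lemma 3.1(1). ∎

### 3.3. Moving particles to the left

Let $\xi_t(k)=\#\{0\le r<t:X_r(t)=k\}$. This is a configuration of $t$ particles on $\mathbb Z_{\ge0}$. For $k\ge0$, $F_t(k)$ is the number of particles strictly to the right of $k$. The next lemma is a one-sided form of the Gibbs property of non-intersecting paths (compare [5]).

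**Lemma 3.3.** *If $\xi'$ is obtained from $\xi$ by moving particles to the left within $\mathbb Z_{\ge0}$, then $\mathbb P\{\xi_t=\xi'\}\ge\mathbb P\{\xi_t=\xi\}$.*

*Proof.* Restrict $\omega$ to rows $1,\dots,t$ and columns $0,\dots,k_0$, with $k_0$ beyond the support of $\xi$. Read the rows in order, listing the positions of the ones of each row in decreasing order, and row-insert the resulting word.

This form of the RSK correspondence is a bijection from 0–1 matrices to pairs of tableaux of equal shape, the first semistandard and the second with semistandard transpose [8, §A.4.3]. The number of boxes is the number of ones. The $i$-th entry in the first row of the first tableau is the least last letter of a weakly increasing subsequence of length $i$, which is $X_{t-i}(t)$.

So the event $\{\xi_t=\xi\}$ prescribes that first row. Lowering its entries to those of $\xi'$ keeps the tableau semistandard and keeps its shape. This is a probability-preserving injection. ∎

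**Lemma 3.4.** *Fix $j\ge1$. If $1\le s\le n$, $1\le A\le2\Lambda$ and $|k-\mu s|\le2\Lambda^8\sqrt s$, then*
$$\mathbb P\{F_s(k-A)\ge F_s(k)+j\}\preceq s^{-j/2}.$$

*Proof.* We may assume $s\ge\Lambda^{20}$. Let $k'=k-A-\lceil\sqrt s\rceil\ge0$. By (3.5) and monotonicity, $F_s(k')\le\Lambda^{17}$ w.o.p.

Take a configuration that satisfies this bound and has at least $j$ particles in $(k-A,k]$. Move $j$ of them to arbitrary positions in $(k',k-A]$. There are at least $s^{j/2}/j!$ outcomes, and each arises from at most $(\Lambda^{17}A)^j$ such configurations. Apply Lemma 3.3. ∎

The last estimate of this section says that $F_t$ plus an arbitrary function has few near-minimisers. Put $L=\lceil\Lambda^{21}/\varepsilon\rceil$ and $T_0=\lceil\Lambda^{28}\varepsilon^{-2}\rceil$. Call the intervals $J_b=(bL,(b+1)L]$ *cells*, and let
$$I_t=\{k\in\mathbb Z:\ x\varepsilon t/2\le\mu t-k\le2x\varepsilon t\}.$$

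**Lemma 3.5.** *Let $T_0\le t\le n$, and let $f:I_t\to\mathbb R\cup\{\infty\}$ be deterministic. The expected number of cells that meet*
$$\mathcal S=\{k\in I_t:\ F_t(k)+f(k)\le\min_{I_t}(F_t+f)+M<\infty\}$$
*is at most $7$.*

*Proof.* We first count particles in cells, on $\Omega$. Suppose $\delta=(\mu t-k)/t\asymp\varepsilon$. Let $u$ be a site at time $t-T_0$ on an optimal path for $F_t(k)$. By Lemma 3.2, the pair $u,(t,k)$ has deficit $\delta T_0(1+O(\Lambda^{-6}))$. Redirect the path from $u$ to $(t,k\pm L)$ and use (3.5). This gives
$$F_t(k\pm L)\le F_t(k)\mp\frac{\delta L}{2\sigma^2}+O(\Lambda^{15}).$$
Apply this at both ends of a cell, noting that $\delta$ changes by $O(\varepsilon\Lambda^{-7})$ across it. If $J_b$ meets $I_t$, the numbers $\nu_\pm$ of particles in $J_{b\pm1}$ therefore satisfy
$$\nu_\pm\asymp\Lambda^{21},\qquad \nu_-/\nu_+=1+O(\Lambda^{-6}). \tag{3.6}$$

Consider the following Markov kernel on configurations. Remove a uniformly chosen particle from $J_{b+1}$, and insert it at $k\in J_{b-1}$ with probability $(\xi(k)+1)/(\nu_-+L)$. For a fixed outcome, the sum of the transition probabilities over all starting configurations is
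$$\frac{\nu_-+1}{\nu_-+L}\cdot\frac{\nu_+-1+L}{\nu_+}=1+O(\Lambda^{-6}).$$
Run the kernel $M+1$ times. The estimates (3.6) persist, so the corresponding sum for the iterated kernel is at most $2$.

These moves lower $F_t$ by $M+1$ on $J_b$ and leave it unchanged outside $J_{b-1}\cup J_b\cup J_{b+1}$. If $J_b$ met $\mathcal S$, all minimisers of $F_t+f$ now lie in these three cells. By Lemma 3.3,
$$\mathbb P\{J_b\cap\mathcal S\ne\varnothing,\ (3.6)\text{ holds}\}\le2\,\mathbb P\{\text{the leftmost minimiser is in }J_{b-1}\cup J_b\cup J_{b+1}\}.$$
Summing over $b$ gives $6+o(1)$. ∎

## 4. An upper bound for the gain

**Proposition 4.1.** *For every integer $\lambda\ge1$, $\ \mathbb E(H-H_\lambda)\preceq n\varepsilon^{2\lambda+1}+\varepsilon$.*

### 4.1. The case $\lambda=1$

Let $Q=\lceil x^2n\varepsilon^2/\sigma^2\rceil$. By (3.5), $F_n(d+Q)\le H\le Q$ w.o.p. For $r\le Q$, (3.3) gives $\mathbb P\{H_1\le r\}\le\mathbb P\{F_n(d+Q)\le r\}$. Hence
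$$\mathbb E(H-H_1)\le\sum_{d<k\le d+Q}\mathbb E\,\xi_n(k)+O(n^{-1}).$$
Lemma 3.3, applied to the exchange of two adjacent occupation numbers, shows that $\mathbb E\,\xi_n(k)$ is non-increasing in $k$. Each summand is therefore at most $\mathbb EF_n(d-\lceil\varepsilon n\rceil)/(\varepsilon n)=O(\varepsilon)$. The total is $O(n\varepsilon^3)$.

### 4.2. What a vertical step requires

Now let $\lambda\ge2$. Let $H^{[t]}$ be the least cost from $0$ to $w_n$ when vertical steps are allowed only in rows after $t$. Then $H^{[0]}=H_\lambda$ and $H^{[n]}=H$. Put
$$E_t=\Omega\cap\{H^{[t]}<H^{[t+1]}\}.$$
On $E_t$, let $\pi$ be an optimal path for $H^{[t]}$ with the fewest vertical steps. Its first vertical step starts at time $t$.

Replace a subpath of duration $W$ containing that step by an optimal path without vertical steps. By Lemma 3.2 and (3.5), the new piece costs at most $M$. Since also $H\le n$,
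$$\mathbb E(H-H_\lambda)\le M\sum_{t<n}\mathbb P(E_t)+O(n^{-1}). \tag{4.1}$$

For a site $v=(t',k)$ and $1\le s\le W$, put
$$v^-=(t'-s,\lceil k-\mu s+\Lambda^8\sqrt s\rceil),\qquad v^+=(t'+1+s,\lfloor k+\mu s-\Lambda^8\sqrt s\rfloor),$$
and define the events
$$A^-(v,s)=\{H(v^-,(t',k-\Lambda))\ge H(v^-,v)+\lambda+1\},$$
$$A^+(v,s)=\{H((t'+1,k+\Lambda),v^+)\ge H((t'+1,k-1),v^+)+\lambda+1\}.$$
They depend on the rows in $(t'-s,t']$ and $(t'+1,t'+1+s]$ respectively. The law of $H$ is invariant under the point reflection that reverses paths. So Lemma 3.4 gives
$$\mathbb P(A^\pm(v,s))\preceq s^{-(\lambda+1)/2}. \tag{4.2}$$

**Lemma 4.2.** *On $E_t$, suppose that $\pi$ takes a vertical step from $v=(t',k)$, and let $1\le s\le W$.*

1. *If the step is preceded on $\pi$ by $s$ rows without vertical steps, then $A^-(v,s)$ occurs. If it is followed by $s$ such rows, then $A^+(v,s)$ occurs.*
2. *If $\pi$ spends $c$ between an earlier site $u$ and $v$, then $v$ is the leftmost site at time $t'$ reachable from $u$ at cost at most $c$. If $\pi$ spends $c$ after the step, then $(t'+1,k-1)$ is the rightmost site at time $t'+1$ from which $w_n$ is reachable at cost at most $c$. Both statements refer to the restricted model.*

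*Proof.* (1) Let $u$ be a site of $\pi$ at time $t'-s$. By Lemma 3.2, $u$ lies to the left of $v^-$. Costs are integers and $\pi$ has the fewest vertical steps, so
$$H(u,(t'+1,k-1))\ge H(u,v)+\lambda+1 .$$
Row $t'+1$ has a 1 in $[k-\Lambda,k-1]$. Hence $z=(t',k-\Lambda)$ also satisfies $H(u,z)\ge H(u,v)+\lambda+1$.

If $H(v^-,z)=\infty$ there is nothing to prove. Otherwise optimal paths from $u$ to $v$ and from $v^-$ to $z$ must meet. Exchanging their tails gives
$$H(u,z)+H(v^-,v)\le H(u,v)+H(v^-,z),$$
and $A^-(v,s)$ follows. The proof for $A^+$ is the mirror image, using a 1 of row $t'+1$ in $[k,k+\Lambda]$.

(2) Otherwise the vertical step could be traded for a diagonal step, which costs at most $1<\lambda$. ∎

### 4.3. Clusters of vertical steps

Vertical steps might be profitable together without being profitable separately. The next lemma shows that this does not change the exponent.

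**Lemma 4.3.** *For each site $v=(t,k)$ there is an event $\mathcal K(v)$, depending on the rows in $(t,t+W]$, with $\mathbb P(\mathcal K(v))\preceq\varepsilon^{\lambda+1}$ and the following property. If $t\le n-W$, $E_t$ occurs and the first vertical step of $\pi$ starts at $v$, then $\mathcal K(v)$ occurs.*

*Proof.* Let $W'=\lfloor W/4M\rfloor$, and let $B$ be a power of $\Lambda$ to be chosen. For $t'\ge t$ and integers $0\le c\le M$, let $v(t',c)$ be the leftmost site $w$ at time $t'$ with $H_\lambda(v,w)\le c$. It is determined by the rows in $(t,t']$.

Let $\mathcal K(v)$ be the event that there are $b\ge1$, times $t\le t_1<\dots<t_b\le t+W/2$ and sites $v_i=v(t_i,c_i)$ such that:

- $t_1\le t+MB$;
- for $i<b$, $g_i:=t_{i+1}-t_i>B$ and $A^+(v_i,\lceil g_i/2M\rceil)$ occurs;
- $A^+(v_b,W')$ occurs.

We check the stated property. The path $\pi$ has at most $M$ vertical steps in the rows $(t,t+W]$. So one of them, starting by time $t+W/4$, is followed by $W'$ rows without vertical steps. Stop at the first such step. Among the vertical steps up to and including it, mark those followed by at least $B$ rows without vertical steps. Let $v_1,\dots,v_b$ be the starting sites of the marked steps.

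Then $t_1\le t+MB$. If the step from $v_i$, $i<b$, is followed by exactly $s_i\ge B$ rows without vertical steps, then
$$B<g_i\le s_i+1+MB\le2Ms_i .$$
Lemma 4.2 now shows that $\mathcal K(v)$ occurs.

To bound the probability, fix $b$, the $t_i$ and the $c_i$. The site $v_i$ is known at time $t_i$. For $i<b$, the event attached to it uses only rows in $(t_i,t_{i+1}]$. Conditioning successively and summing gives
$$\mathbb P(\mathcal K(v))\le(MB+1)(M+1)\,\mathbb P(A^+(v,W'))\sum_{b\ge1}\theta^{b-1},$$
where
$$\theta=(M+1)\sum_{B<g\le W}\mathbb P\big(A^+(v,\lceil g/2M\rceil)\big).$$
Since $\lambda\ge2$, (4.2) gives $\theta\le\Lambda^KB^{-1/2}$, with $K$ independent of $B$. Choose $B$ so that $\theta\le1/2$, and apply (4.2) once more. ∎

### 4.4. Proof of Proposition 4.1 for $\lambda\ge2$

Let $v=(t,k)$ be the start of the first vertical step of $\pi$.

*Times $T_0+W\le t\le n-W$.* Both $A^-(v,W)$ and $\mathcal K(v)$ occur. We locate $v$ using only the rows outside $(t-W,t+W]$. Put $\ell=\lfloor2\mu W-4x\varepsilon W\rfloor$ and
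$$f(y)=H_\lambda((t+W,y+\ell),w_n).$$
This function is non-decreasing and independent of $F_{t-W}$.

Let $(t\pm W,k^\pm)$ be sites of $\pi$. Lemma 3.2 gives $k^-\in I_{t-W}$, $k^+\ge k^-+\ell$ and $|k-k^--\mu W|\le L$. By (3.5), the passage from $(t-W,y)$ to $(t+W,y+\ell)$ without vertical steps costs at most $M$. So for every $y\in I_{t-W}$,
$$F_{t-W}(k^-)+f(k^-)\le H^{[t]}\le F_{t-W}(y)+M+f(y).$$
Thus $k^-$ belongs to the set $\mathcal S$ of Lemma 3.5.

It follows that $k$ lies in a set of expected size $O(L)$ determined by the rows outside $(t-W,t+W]$. For a fixed site, $A^-$ and $\mathcal K$ are independent of those rows and of each other. Therefore
$$\mathbb P(E_t)\preceq L\,\varepsilon^{\lambda+1}\varepsilon^{\lambda+1}\preceq\varepsilon^{2\lambda+1}.$$

*Times $t<T_0+W$.* By Lemmas 3.2 and 4.2(2), $k=X_c(t)$ for some $c\preceq1$. Also $\mathcal K(v)$ occurs. Hence $\mathbb P(E_t)\preceq\varepsilon^{\lambda+1}$.

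*Times $t>n-W$.* By Lemma 4.2(2), $k$ is one of $M+1$ values determined by the rows after $t+1$. Also $A^-(v,W)$ occurs. Again $\mathbb P(E_t)\preceq\varepsilon^{\lambda+1}$.

The last two cases cover $\preceq\varepsilon^{-2}$ times, so they contribute $\preceq\varepsilon^{\lambda-1}\le\varepsilon$ to (4.1). ∎

## 5. Construction of a path with one vertical step

**Proposition 5.1.** *Fix an integer $\lambda\ge1$. There is a constant $K_*$ with the following property. If $\Lambda^{K_*}\varepsilon^{-2\lambda-1}\le T\le n$ and $Q\asymp T\varepsilon^2$ are integers, then w.o.p. some path from $0$ to $(T,X_Q(T))$ has one vertical step and at most $Q-\lambda-1$ mismatches.*

The proof is a modification argument in the spirit of van den Berg and Kesten [3], iterated to give a geometric tail as in [1]. The difficulty is to make the modification at the sharp cost $\varepsilon^{2\lambda-1}$ without moving the optimal path.

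Start from $\zeta$ and an independent Bernoulli($p$) field $\omega^*$, and define $X$ by (3.2). In row $t$, call $k$ *inspected* if, for some $r$,
$$X_r(t-1)\le k<X_{r-1}(t-1)\quad\text{and}\quad k\le X_r(t-1)+\zeta_{r,t}.$$
Give an inspected site weight 1 exactly when $k=X_r(t-1)+\zeta_{r,t}$. Use $\omega^*$ at all other sites. The resulting field $\omega$ is i.i.d. Bernoulli($p$), and its particles are $X$.

Let $\gamma$ be the minimising label path with $\gamma(T)=Q$ for which $(\gamma(T-1),\gamma(T-2),\dots)$ is lexicographically smallest. If $\gamma$ stays at $r$ in row $t$, then $X_r(t)<X_{r-1}(t-1)$, so $\omega(t,X_r(t))=1$. Consequently
$$H\big((t,X_{\gamma(t)}(t)),(T,X_Q(T))\big)\le Q-\gamma(t). \tag{5.1}$$
For an interval $J$ of rows, put $S_i(J)=\sum_{t\in J}(\zeta_{i,t}-\mu)$. Let $\mathrm{osc}_i(J)$ be the maximum of $|S_i|$ over subintervals of $J$.

### 5.1. Regular blocks

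Let $s=\lfloor\vartheta T/Q\rfloor\asymp\varepsilon^{-2}$, with $\vartheta$ a small constant. Divide the rows into blocks $\mathsf B_l=(4sl,4s(l+1)]$. A block *has label $r'$* if $\gamma=r'$ at all times in $[4sl,4s(l+1)]$.

For a block with label $r'\ge\lambda+1$, write $r=r'-\lambda-1$. Call the block

- *regular* if $X_r(4sl)-X_{r'}(4sl)\le K\sqrt s$, and $\mathrm{osc}_i(\mathsf B_l)\le K\sqrt s$ for $r\le i\le r'$;
- *successful* if $H\big((t+1,X_r(t)-1),(t',X_{r'}(t'))\big)=0$ for some $t<t'$ in the block.

Both properties are determined by $\gamma$ and the variables up to the end of the block.

A successful block provides the path required in Proposition 5.1. Reach $(t,X_r(t))$ with at most $r$ mismatches, take a vertical step, travel to $(t',X_{r'}(t'))$ at no cost, and finish by (5.1).

**Lemma 5.2.** *There are constants $\vartheta,K,c>0$ such that w.o.p. at least $cQ$ blocks are regular.*

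*Proof.* Let $l_i$ be the index of the block in which $\gamma$ steps to label $i$. Set $l_0=0$, and let $l_{Q+1}$ be the index of the block containing row $T$. There are at most $Q/\vartheta$ blocks, so the sequence $(l_i)$ has at most $(2e/\vartheta)^Q$ possible values.

For fixed $h$, let $O_i(h)$ be the sum of the values of $\mathrm{osc}_i$ on two intervals: the blocks within distance $h$ of $l_i$, and those within distance $h$ of $l_{i+1}$. For a deterministic sequence $(l_i)$ these variables are independent, and Doob's inequality gives $\mathbb E\exp(O_i(h)/\sqrt s)=O_h(1)$. By a union bound, with probability at least $1-e^{-Q}$,
$$\sum_iO_i(h)\le C_h\log(2e/\vartheta)\,Q\sqrt s, \tag{5.2}$$
where $C_h$ does not depend on $\vartheta$. Fix $\vartheta$ so small that for $h=0$ the right-hand side is at most $\frac\sigma2\sqrt{QT}$.

Call $i$ *long* if $l_{i+1}\ge l_i+2$. By (3.4), the centred variables along $\gamma$ sum to $-(2+o(1))\sigma\sqrt{QT}$. Hence
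$$\sum_{i\text{ long}}\ \sum_{l_i<l<l_{i+1}}S_i(\mathsf B_l)\le-\sigma\sqrt{QT}.$$
For a deterministic family of labels and ranges of blocks, this is a sum of at most $T$ independent centred variables. The lower tail bound for non-negative variables shows that the inequality has probability at most $\exp(-\sigma^2Q/(2\mathbb E\zeta^2))$.

A family is specified by its sets of labels, first blocks and last blocks. So the number of families with at most $c_1Q$ labels is at most $e^{c_2Q}$, where $c_2\to0$ as $c_1\to0$. For small $c_1$, there are therefore w.o.p. at least $c_1Q$ long labels.

Since $\sum_i(l_i-l_{i-\lambda})\le\lambda Q/\vartheta$, we can fix $h$ so that $l_i-l_{i-\lambda}<h$ for all but $c_1Q/4$ labels $i\ge\lambda+1$. By (5.2), we can then fix $K_0$ so that all but $c_1Q/4$ of these labels satisfy $O_{i'}(h)\le K_0\sqrt s$ for $i-\lambda-1\le i'\le i$.

Take a long label $i$ with both properties, and put $r=i-\lambda-1$. Let $\tau$ be the last time at which $\gamma=r$. From $\tau$ to the end of block $l_i+1$, the oscillations of labels $r,\dots,i$ are at most $K_0\sqrt s$. At the start $t_0$ of that block,
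$$X_r(t_0)\le X_r(\tau)+\mu(t_0-\tau)+K_0\sqrt s .$$
Following $\gamma$ gives
$$X_i(t_0)\ge X_r(\tau)+\mu(t_0-\tau)-(\lambda+1)(K_0\sqrt s+\mu).$$
So block $l_i+1$ is regular with $K=(\lambda+3)K_0$. ∎

### 5.2. A collision followed by an escape

The *free system* consists of $\lambda+1$ particles $Z_0\ge\dots\ge Z_\lambda$ evolving by (3.2), with $Z_0$ never blocked. Its spacings $g_i=Z_{i-1}-Z_i$ are updated to $(g_i-\zeta_i)_+$ plus the jump of $Z_{i-1}$. The jump of $Z_i$ is $\min\{\zeta_i,g_i\}$ for $i\ge1$. The spacings are therefore non-decreasing functions of the initial spacings and of the jumps of $Z_0$.

A *collision* is a time at which all spacings vanish. Let $\varphi(t)$ be the probability of a collision at time $t$ when all particles start at $0$. For the same start, let $Y$ be an independent walk from $-1$ with steps distributed as $\zeta$, and put
$$\psi(t)=\mathbb P\{Y(t')<Z_\lambda(t'-1)\text{ for }1\le t'\le t\}.$$

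**Lemma 5.3.** *For $1\le t\le n$,*
$$\psi(t)\le\varphi(t)\preceq t^{-\lambda/2},\qquad \varphi(t)\le\Lambda\sqrt t\,\psi(t)+O(n^{-\lambda}).$$

*Proof.* Realise $Z_i$ as $X_i$. A collision at $k$ implies $F_t(k-1)\ge F_t(k)+\lambda+1$. Since $|X_0(t)-\mu t|\le\Lambda\sqrt t$ w.o.p., summing Lemma 3.4 over $k$ gives $\varphi(t)\preceq t^{-\lambda/2}$.

Now let $Y$ be the greedy path from $(0,-1)$ in the same environment. While $Y(t')<X_\lambda(t'-1)$, it uses sites that the particles $X_0,\dots,X_\lambda$ do not inspect. Once this inequality fails, $Y\ge X_\lambda$ for ever. Hence $\psi(t)=\mathbb P\{Y(t)<X_\lambda(t)\}$.

By point reflection,
$$\begin{aligned}\mathbb E(X_\lambda(t)-Y(t))_+&=\sum_k\mathbb P\{H((0,-1),(t,k))=0,\ H(0,(t,k))>\lambda\}\\&=\sum_k\mathbb P\{F_t(k+1)=0,\ F_t(k)>\lambda\}=\varphi(t).\end{aligned}$$
This gives $\psi\le\varphi$. The remaining inequality follows because $X_\lambda(t)-Y(t)\le X_0(t)-Y(t)$. The latter is at most $\Lambda\sqrt t$ w.o.p. and has second moment $O(t)$. ∎

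For the next lemma, take fresh variables $\zeta_{i,t}$, $0\le i\le\lambda$, and a fresh field $\omega^*$. Let $(k_t)$ be any sequence of integers adapted to their rows. Let $Z^t$ be the free system started at time $t$ with all particles at $k_t$. Let $Y^t$ be the greedy path in $\omega^*$ from $(t,k_t-1)$.

**Lemma 5.4.** *Given $K$, there is a constant $K_1$ such that the following holds for every constant $K_2$. With probability $\succeq s^{1/2-\lambda}$, uniformly in $(k_t)$, some $t\in(s,2s]$ has all of these properties.*

- **(a)** *The free system started at time $0$ with all spacings $\lceil3K\sqrt s\rceil$ has a collision at time $t$.*
- **(b)** *$S_0((0,t])\le-(4K+\lambda+4)\sqrt s$.*
- **(c)** *$S_i(J)\ge-K_1\sqrt s$ for all $i$ and all intervals $J\subset(0,t]$.*
- **(d)** *$Y^t(t')<Z^t_\lambda(t'-1)$ for $t<t'\le t+s$.*
- **(e)** *$S_i(J)\ge-\sqrt s$ for all $i$ and all intervals $J\subset(t,t+2s]$.*
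- **(f)** *$Y^t(t')-k_t-\mu(t'-t)$ is at most $\sqrt s$ for $t\le t'\le t+s$, and at most $-K_2\sqrt s$ at $t'=t+s$.*

*Proof.* Let $\mathcal C_t$ be the event (a)–(c), and $\mathcal D_t$ the event (d)–(f).

**Step 1: $\mathbb P(\mathcal C_t)\ge cs^{-\lambda/2}$.** For $y_0\le z_0$ and $y_i\le z_i\le y_{i-1}$ ($i\ge1$), the free system moves from $y$ to $z$ with probability
$$p\,q^{\sum_i(z_i-y_i)}\prod_{i=1}^\lambda p^{\mathbf 1\{z_i<y_{i-1}\}}.$$
With $\hat y_i=-y_{\lambda-i}$, this equals the probability of moving from $\hat z$ to $\hat y$. So reversing a trajectory in time and space preserves its probability.

Start the system with all particles at $0$, and put $h_i=4^i(4K+\lambda+4)$. By Donsker's theorem, the event
$$S_i((0,t])\le-h_i\sqrt s,\qquad \mathrm{osc}_i((0,t])\le2h_i\sqrt s\qquad(0\le i\le\lambda)$$
has probability bounded below, uniformly in $t\in(s,2s]$. On this event the label path formula gives
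$$Z_i(t)\le\mu t-h_i\sqrt s,\qquad Z_{i-1}(t)\ge\mu t-\tfrac23h_i\sqrt s-\mu\lambda .$$
It also gives $|Z_i(t')-\mu t'|\le3h_\lambda\sqrt s$ for all $i$ and $t'\le t$. The final spacings are thus at least $\lceil3K\sqrt s\rceil$, and their vector takes $O(s^{\lambda/2})$ values. One of these values carries probability at least $cs^{-\lambda/2}$.

Reverse the corresponding trajectories, and translate them to a common starting point. They end in a collision, so (a) holds by monotonicity. Their leading particle moves by at most $\mu t-h_\lambda\sqrt s$, which gives (b). No jump exceeds its variable $\zeta$, so (c) holds with $K_1=6h_\lambda$.

**Step 2: the escape.** Given the rows up to $t$, the event $\mathcal D_t$ has a probability $\psi^*$ that depends neither on those rows nor on $t$. Each of (d), (e), (f) is increasing in the $\zeta$ and decreasing in the steps of $Y^t$. The probabilities of (e) and (f) are bounded below, by Donsker's theorem. Harris's inequality therefore gives $\psi^*\ge c\psi(s)$.

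By Step 1 and monotonicity, $\varphi(2s)\ge cs^{-\lambda/2}$. Since $\psi(s)\ge\psi(2s)$, Lemma 5.3 gives $\psi^*\succeq s^{-(\lambda+1)/2}$.

**Step 3: second moment.** Let $\mathcal N$ count the $t\in(s,2s]$ for which $\mathcal C_t\cap\mathcal D_t$ occurs. Then
$$\mathbb E\mathcal N=\psi^*\sum_t\mathbb P(\mathcal C_t)\succeq s^{1/2-\lambda}.$$
If both $t$ and $t+i$ are counted, four things happen in succession: $\mathcal C_t$, the inequalities (d) for $\lfloor i/2\rfloor$ rows, the collision (a) at time $t+i$, and $\mathcal D_{t+i}$. By monotonicity of the spacings, this has probability at most
$$\mathbb P(\mathcal C_t)\,\psi(\lfloor i/2\rfloor)\,\varphi(\lceil i/2\rceil)\,\psi^*\preceq i^{-\lambda}\,\mathbb P(\mathcal C_t)\,\psi^* .$$
Summing gives $\mathbb E\mathcal N^2\preceq\mathbb E\mathcal N$. Hence $\mathbb P\{\mathcal N>0\}\ge(\mathbb E\mathcal N)^2/\mathbb E\mathcal N^2\succeq s^{1/2-\lambda}$. ∎

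### 5.3. The modification

Take $K$ from Lemma 5.2 and $K_1$ from Lemma 5.4. Put
$$K_3=(\lambda+1)(K+K_1+1),\qquad \Delta=\lceil K_3\sqrt s\rceil,\qquad K_2=K+K_3+1 .$$
For a fixed block $\mathsf B_l$ and label $r'=r+\lambda+1$, make two random changes.

1. Regard the variables $\zeta_{r',t}$ in the first $s$ rows of the block as numbers of balls. Remove $\Delta$ uniformly chosen balls.
2. In the remaining $3s$ rows, resample $\omega^*$ and the $\zeta_{i,t}$ with $r\le i\le r+\lambda$.

Given their sum, i.i.d. geometric variables are uniform on compositions, and removing a uniform ball preserves uniformity. By the local limit theorem, the point probabilities of the sum are comparable throughout any window $\mu s+O(\sqrt s)$. We obtain the following.

(∗) *Restrict $\mathbb P$ to the event that the original number of balls is within $K\sqrt s$ of $\mu s$. Its image under the modification is at most $C_0\mathbb P$, for a constant $C_0$.*

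**Lemma 5.5.** *Suppose $\mathsf B_l$ is regular with label $r'$. With conditional probability at least $\rho$, where $\rho\succeq\varepsilon^{2\lambda-1}$, the modification leaves $\gamma$ unchanged and makes $\mathsf B_l$ successful.*

*Proof.* Measure time from $4sl+s$. Apply Lemma 5.4 to the resampled variables, extended arbitrarily by independent copies beyond the block, with $k_t$ the new position of particle $r$. Suppose that (a)–(f) hold at $t$.

*The path $\gamma$ is unchanged.* Its weight falls by exactly $\Delta$. A label path that uses a variable from change 1 cannot use one from change 2, so its weight falls by at most $\Delta$. By regularity, (c) and (e), the weight of any other label path falls by at most $K_3\sqrt s\le\Delta$. The new minimisers therefore form a subset of the old ones, and this subset contains $\gamma$.

*The particles collide.* Let $y_0$ be the old position of particle $r'$ at time $0$. For a trajectory $y$ write
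$$\bar y(t')=(y(t')-y_0-\mu t')/\sqrt s .$$
Particle $r-1$ is unaffected and lies weakly to the right of the old particle $r'$. So $\bar X_{r-1}\ge-K$ on $[0,3s]$. Regularity also gives $0\le\bar X_{r+\lambda}(0)\le\bar X_r(0)\le3K$.

Blocking only shortens the jumps of particle $r$. By (a) and monotonicity, particles $r,\dots,r+\lambda$ are all at $k_t$ at time $t$. By (b), $\bar X_r(t)\le-K-\lambda-4$.

*The path $Y=Y^t$ escapes.* After time $t$, $X_{r+\lambda}$ is the minimum of $Z^t_\lambda$ and of the values of label paths that leave particle $r-1$ at time $t$ or later. By (e), these values are at least $-K-\lambda-1-o(1)$ on the barred scale. By (f), $\bar Y\le-K-\lambda-3$. Together with (d), this gives
$$Y(t')<X_{r'-1}(t'-1)\qquad(t<t'\le t+s). \tag{5.3}$$
Since $\gamma$ is unchanged, the new $X_{r'}$ is the old one minus $\Delta$ on $[0,3s]$. So $\bar X_{r'}\ge-K_2$ there, and (f) gives $Y(t+s)\le X_{r'}(t+s)$.

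Let $V$ be the greedy path from $(t,k_t-1)$ in the new field $\omega$. We show by induction that $V\le\max\{Y,X_{r'}\}$ on $[t,t+s]$. The site $X_{r'}(t')$ carries a 1 in row $t'$, because $\gamma$ stays at $r'$. So if $V(t'-1)\le X_{r'}(t')$, then $V(t')\le X_{r'}(t')$. Otherwise
$$X_{r'}(t')<V(t'-1)\le Y(t'-1)\le Y(t').$$
By (5.3), the site $Y(t')$ is then not inspected. It carries $\omega=\omega^*=1$, so $V(t')\le Y(t')$.

Thus $V(t+s)\le X_{r'}(t+s)$. Since $k_t-1\le V(t+1)$, the block is successful. ∎

### 5.4. Proof of Proposition 5.1

Let $\nu$ be the number of regular blocks before the first successful block, or the total number of regular blocks if none is successful. Fix $i\ge0$ and define two events.

- $\mathcal E_{l,r'}$: block $l$ is the $(i+1)$-th regular block, it has label $r'$, and no earlier block is successful.
- $\mathcal E'_{l,r'}$: block $l$ is the first successful block, it has label $r'$, and exactly $i$ earlier blocks are regular.

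A modification of block $l$ that preserves $\gamma$ also preserves the status of all earlier blocks. So Lemma 5.5 and (∗) give
$$\rho\,\mathbb P(\mathcal E_{l,r'})\le C_0\,\mathbb P(\mathcal E'_{l,r'}).$$
The events $\mathcal E_{l,r'}$ cover $\{\nu\ge i+1\}$, and the $\mathcal E'_{l,r'}$ are disjoint subsets of $\{\nu=i\}$. Hence
$$\mathbb P\{\nu\ge i\}\ge(1+\rho/C_0)\,\mathbb P\{\nu\ge i+1\}.$$

Outside the exceptional event of Lemma 5.2, the absence of a successful block forces $\nu\ge cQ$. This has probability at most $(1+\rho/C_0)^{-cQ}$. Since $\rho Q\succeq T\varepsilon^{2\lambda+1}\ge\Lambda^{K_*}$, the bound is smaller than every power of $n$ when $K_*$ is large. ∎

## 6. Optimality regions and fluctuations

### 6.1. Proof of Theorem 2.2

Since $1+2\beta\ge j$, (3.1) gives $\Gamma_n(\beta)\le H-H_j$. By Proposition 4.1,
$$\mathbb E\,\Gamma_n(\beta)\le\mathbb E(H-H_j)\preceq n^{\kappa_j}+n^{a-1}. \tag{6.1}$$
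The variable $H-H_j$ is a non-negative integer. Markov's inequality gives part (1) and the upper bound in part (2).

For the lower bound, take $\lambda=j$ and $T=\lceil\Lambda^{K_*}\varepsilon^{-2j-1}\rceil$. Then $T\le n$ because $\kappa_j>0$. By a union bound, the conclusion of Proposition 5.1 holds w.o.p. from every starting site in the box of Lemma 3.1, and for every $Q$ within a factor $2$ of $x^2T\varepsilon^2/4\sigma^2$.

Cut $\lfloor n/T\rfloor$ consecutive pieces of duration $T$ from an optimal path for $H$. By Lemma 3.2, the cost $Q$ of each piece lies in this range. The endpoint of the piece lies weakly to the right of the particle $X_Q$ issued from its starting point. So the piece can be replaced by one of cost at most
$$Q-j-1+(1+2\beta)=Q-(j-2\beta).$$
The replacement does not depend on $\beta$. Thus, whenever $\kappa_j>0$, w.o.p.
$$\Gamma_n(\beta')\ge(j-2\beta')\lfloor n/T\rfloor\qquad\text{for all }\beta'\ge0. \tag{6.2}$$
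Since $j>2\beta$ and $\lfloor n/T\rfloor\succeq n^{\kappa_j}$, the proof is complete. ∎

### 6.2. Proof of Theorem 2.1

Let $j=\lfloor a/(2-2a)\rfloor$. Then $\kappa_{j+1}<0$. By Theorem 2.2(1), $\Gamma_n(j/2)=0$ with probability tending to one, and in that case $\beta_\infty\le j/2$. This settles $j=0$.

If $j\ge1$, the assumption on $a$ gives $\kappa_j>0$. By (6.2), w.o.p. $\Gamma_n>0$ on all of $[0,j/2)$. Hence $\beta_\infty\ge j/2$. ∎

### 6.3. Proof of Corollary 2.3

If an optimal path at $\beta$ has $v$ vertical steps, then $\Gamma_n(\beta')\ge\Gamma_n(\beta)+2(\beta-\beta')v$ for all $\beta'\ge0$. Taking $\beta'=j/2$ and $\beta'=(j-1)/2$ gives
$$\frac{\Gamma_n(\beta)-\Gamma_n(j/2)}{j-2\beta}\le v\le\frac{\Gamma_n((j-1)/2)}{2\beta-j+1}.$$
By Theorem 2.2(2), and by (6.1) at the penalty $j/2$, both sides are $n^{\kappa_j+o(1)}$ with probability tending to one. ∎

### 6.4. Proof of Theorem 2.4

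The variable in the theorem is the left-hand side of (1.2) plus $\Gamma_n(\beta)/r_n^{1/3}$. Here $r_n\asymp n^{2a-1}$, and
$$\kappa_j<\frac{2a-1}3\iff a<\frac{6j-1}{6j+1}.$$
Under this condition the extra term tends to $0$ in probability, by (6.1). Under the reverse strict inequality, $\kappa_j>(2a-1)/3>0$, and the extra term tends to $+\infty$ by Theorem 2.2(2). ∎
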